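# Multiple Kernels as Nearest Neighbours: The Long-Run Cost of Online Multiple Kernel Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multiple kernel classifiers train one learner per kernel on a common stream and combine the outputs. Their pools usually contain several Gaussian kernels, although any one of these can already approximate every decision function. We ask what the additional kernels are worth on a long, noisy i.i.d. stream. We prove that kernel Perceptrons with well-separated widths vote asymptotically independently given the instance, even though they see the same examples and use no randomness. Consequently, a majority vote of $m$ kernels has exactly the limiting error of the $m$-nearest-neighbour rule. For cost-sensitive hinge-loss learners with any constant step size, we then characterize the pools of small widths whose vote approaches the Bayes cost. This happens for all regular sources if and only if two randomly chosen widths differ by a diverging factor. The widths $2^{-i}$ qualify, and the widths $1/i$ do not.

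**Keywords:** Cost-Sensitive Learning; Online Learning; Multiple Kernel Learning; Nearest Neighbours

## 1. Introduction

Streams in anomaly detection are long and imbalanced, and their classes often overlap. For such streams, Sahoo, Zhao and Hoi (2016) proposed Cost-Sensitive Online Multiple Kernel Classification (CSOMKC). It runs constant-step gradient descent on a weighted hinge loss separately for each kernel, and combines the predictors. Their pool includes five Gaussian kernels with dyadic widths. Their theory compares the combination with the best single kernel, while in their experiments it usually beats a single kernel chosen by validation.

A second Gaussian kernel adds no approximation power to the first. Does it still help once the stream is long? Answering this means finding the joint behaviour of the learners, which is difficult for three reasons: (i) with a constant step size, their updates *never die out*; (ii) they are *deterministic functions of the same data*, so there is no built-in independence; and (iii) their norms are *not uniformly bounded* by the usual analysis, so they might accumulate a rough, persistent error common to them all.

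We answer the question for the uniform vote of the learners.

- **$m$ kernels are $m$ nearest neighbours.** Perceptrons with well-separated widths vote like independent draws from the cost-weighted label distribution (Theorem 1).
- **The gain holds at every margin and step size.** For well-separated widths, the excess over the Bayes cost $L^*$ is $O(\sqrt{L^*/m})$ (Theorem 2).
- **Spread across scales is necessary and sufficient.** We characterize the pools of small widths whose cost tends to $L^*$ (Theorem 3). The dyadic pool reaches $L^*$ even on sources where all its members stay bounded away from it (Corollary 1).

The mechanism is a separation of time scales. In $\mathbb R^d$, the vote of a learner of width $\sigma$ at a typical point is frozen over far fewer than $\sigma^{-d}$ rounds, and averages out over far more. A wide learner therefore averages out while a narrow one stands still.

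## 2. Related Work

Our work is closest to online multiple kernel classification (Hoi et al., 2013; Lu et al., 2015; Sahoo et al., 2016). Those analyses, like more recent single-kernel ones (Liao et al., 2023), bound mistakes by a comparator's hinge loss. They hold on arbitrary sequences. However, the expected hinge loss of any fixed function is at least $2L^*$, so they cannot certify a long-run cost below $2L^*$. The Bayes error can be approached by changing the learner, for example through regularization and decreasing steps (Ying and Zhou, 2006). We leave the learners unchanged and determine what the pool contributes.

A second line of work concerns learners that do not converge. Gelfand et al. (2010) connected the Perceptron with herding, whose outputs match moments of the data on average over time; see also Chen and Welling (2016). Our Lemma 1(c) is this moment-matching argument. It immediately gives the case $m=1$ of Theorem 1, for which we claim no novelty. It does not determine the joint law of different learners in the same round. The voted Perceptron (Freund and Schapire, 1999) combines past iterates of one learner, whereas we combine only current iterates.

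The limiting errors of nearest-neighbour rules are classical (Cover and Hart, 1967; Devroye et al., 1996, Chapter 5). Biau et al. (2008) showed that voting can make the inconsistent 1-nearest-neighbour rule consistent, with random subsampling supplying the diversity. Cortes et al. (2011) gave batch generalization bounds for ensembles of kernel predictors. To our knowledge, independence produced by the widths of online learners has not been established before.

Our proofs borrow three standard devices: the gradient descent inequality (Zinkevich, 2003), the monotonicity and commutator estimates of elliptic regularity theory, and the concentration-compactness decomposition (Lions, 1984).

## 3. Cost-Sensitive Online Multiple Kernel Voting

### 3.1. Problem Setting

The examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ are i.i.d., with $\Pr(x\in B,\ y=\pm1)=\int_B q_\pm$. We assume throughout that the source is *regular*, meaning that $q_+$ and $q_-$ are bounded and continuous almost everywhere.

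A false negative costs $\rho>0$ and a false positive costs $1$. Define

$$\mu=q_++q_-,\qquad w_+=\rho q_+,\qquad w_-=q_-,\qquad w=\min(w_+,w_-),\qquad \pi=\frac{w_+}{w_++w_-},$$

with $0/0=0$, and let $A=\max(\rho,1)$. The Bayes cost is $L^*=\int w$.

Let $\mathcal M_p$ and $\mathcal M_n$ be the mistakes on positive and negative examples in the first $T$ rounds. The *long-run cost* is

$$L=\limsup_{T\to\infty}\frac{\mathbb E\,[\rho|\mathcal M_p|+|\mathcal M_n|]}{T}.$$

This covers both measures of Sahoo et al. (2016). Their *cost* per round corresponds to $(1-c)L$ with $\rho=c/(1-c)$. Their *sum* corresponds to $1-(1-\alpha)L/P_-$ with $\rho=\alpha P_-/((1-\alpha)P_+)$, where $P_\pm>0$ are the class probabilities.

### 3.2. The Voting Algorithm

Fix a margin $\theta\ge0$ and a step size $\eta>0$. The learner of width $\sigma$ uses $\kappa(x)=e^{-|x|^2/2\sigma^2}$ and starts from $f_1=0$. Put

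$$U_t^+(x)=\mathbb I(f_t(x)\le\theta),\qquad U_t^-(x)=\mathbb I(f_t(x)>-\theta),$$

so that $U_t^++U_t^-\ge1$. The update is

$$f_{t+1}=f_t+\eta\, a_t\,\kappa(x_t-\cdot),\qquad a_t=\begin{cases}\rho\,U_t^+(x_t)&\text{if }y_t=+1,\\ -U_t^-(x_t)&\text{if }y_t=-1.\end{cases}\tag{1}$$

For $\theta=0$ this is the cost-sensitive kernel Perceptron. For $\theta=1$ it is the base learner of CSOMKC, except on the event $f_t(x_t)=1$. That event is null because $f_t$ is analytic and vanishes at infinity. Dividing $f_t$ and $\theta$ by $\eta$, we assume $\eta=1$.

The learner's *vote* is $v_t=U_t^--U_t^+$. It is $+1$ above the margin, $-1$ below it, and $0$ inside it. The vote determines both $U_t^+$ and $U_t^-$.

> **Algorithm 1** (input: a pool $\Sigma=(\sigma_1,\dots,\sigma_m)$)
>
> For $t=1,2,\dots$:
> 1. Receive $x_t$. Predict $+1$ if $\sum_i v_t^i(x_t)>0$, and $-1$ otherwise.
> 2. Receive $y_t$ and update each learner by (1).

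This is the uniform variant of CSOMKC with each score thresholded before summing. We write $L(\Sigma)$ for its long-run cost.

### 3.3. Theoretical Analysis

We write $\mathbb E_t$ for expectation given the first $t-1$ examples, and

$$\operatorname{Av}[X_t]=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E X_t .$$

This operation is subadditive and is unchanged by shifting a bounded sequence in time. The norm $\|\cdot\|$ is the RKHS norm, and $\|\cdot\|_p$ refers to Lebesgue measure. Constants $C$ depend only on $d,\rho,\theta$ and $\sup\mu$. Constants $C_h$ may also depend on $h$ and the source, but never on $\sigma$ or $t$.

The central object is the *residual*

$$R_t=w_+U_t^+-w_-U_t^- .$$

It satisfies $\mathbb E_t[a_tg(x_t)]=\int R_tg$ and $|R_t|\le A\mu$. We also use the hinge risk

$$H(f)=\int \big[w_+(\theta-f)_++w_-(\theta+f)_+\big]\ \ge\ \int w|f| .$$

#### 3.3.1. The time scale of one learner

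**Lemma 1** *For every width:*

*(a) $\|f_t\|^2\le Ct$ and $\sum_{t\le T}\mathbb E H(f_t)\le CT$.*

*(b) $\operatorname{Av}\|f_{t+n}-f_t\|^2\le Cn$.*

*(c) $\frac1T\sum_{t\le T}\mathbb E\int R_tg\to0$ for every bounded measurable $g$.*

*(d) For every measurable $B$, $\operatorname{Av}\int_B|R_t|\le \operatorname{Av}[|a_t|\mathbb I_B(x_t)]\le2\int_Bw$.*

**Proof** Let $\ell_t(g)$ be the weighted margin-$\theta$ hinge loss of $g$ on example $t$. Then $a_tg(x_t)\ge\theta|a_t|-\ell_t(g)$, with equality for $g=f_t$. Hence

$$\|f_{t+1}-g\|^2-\|f_t-g\|^2\le2\ell_t(g)-2\ell_t(f_t)+A^2 .$$

Summing with $g=0$ gives (a). Summing over rounds $t,\dots,t+n-1$ with $g=f_t$ gives $\mathbb E\|f_{t+n}-f_t\|^2\le n(2\mathbb EH(f_t)+A^2)$, and (b) follows.

For $g$ in the RKHS, $\sum_{t\le T}a_tg(x_t)=\langle f_{T+1},g\rangle=O(\sqrt T)$. The Gaussian RKHS is dense in $L^1$ of every probability measure on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). This proves (c).

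Finally, $|R_t|\le w_+U_t^++w_-U_t^-\le 2w+gR_t$, where $g=1$ on $\{w_+>w_-\}$ and $g=-1$ elsewhere. Integrating over $B$ and applying (c) gives (d). ■

Next we show that scores rarely lie near a threshold. Let $N_t(\varepsilon)$ be the set of $x$ for which $f_t(x)$ is within $\varepsilon$ of $\{\theta,-\theta\}$.

**Lemma 2** *We have*

$$\lim_{\varepsilon\to0}\ \limsup_{\sigma\to0}\ \operatorname{Av}\int_{N_t(\varepsilon)}w=0.$$

*Moreover, if $\sigma\to0$ and $n\sigma^d\to0$, then $\max_{0\le k\le n}\operatorname{Av}\int w\,\mathbb I(v_{t+k}\ne v_t)\to0$.*

**Proof** Fix $x$, a threshold $b\in\{\theta,-\theta\}$ and a large $\Lambda$. Put

$$\delta=e^{-\Lambda^2/2},\qquad G_t=(1-|f_t(x)-b|/\delta)_+ .$$

In round $t$ the score at $x$ moves by $a_te^{-r^2/2}$, where $r=|x_t-x|/\sigma$.

*Increases of $G_t$.* The event $r>\Lambda$ contributes an expected increase of at most

$$C\sigma^d\delta^{-1}\int_{|u|>\Lambda}e^{-|u|^2/2}\,du\le C\sigma^d\Lambda^{d-1}.$$

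If $r\le\Lambda$, then $e^{-r^2/2}\ge\delta$. For each of the two nonzero values of $a_t$, an increase requires $e^{-r^2/2}$ to lie in an interval of length $C\delta$ determined by the past. Any two such values have ratio at most $C$. So $r^2$, and hence $r$, is confined to an interval of length $C$. This has probability at most $C\sigma^d\Lambda^{d-1}$.

*Decreases of $G_t$.* An update with $r\le\Lambda/2$ moves the score by at least $\min(\rho,1)\delta^{1/4}\ge2\delta$, so it resets a positive $G_t$ to zero. Since $U_t^++U_t^-\ge1$, such an update has conditional probability at least $A^{-1}\int_{B(x,\Lambda\sigma/2)}w$.

The total increase and total decrease differ by at most $1$. Therefore

$$\operatorname{Av}[G_t]\int_{B(x,\Lambda\sigma/2)}w\le C\sigma^d\Lambda^{d-1}.$$

At continuity points of $w$, this gives $\limsup_{\sigma\to0}w(x)\operatorname{Av}[G_t]\le\min(w(x),C/\Lambda)$. Integrate over $x$, using the reverse Fatou lemma with majorant $w$. The first claim follows because $\int\min(w,C/\Lambda)\to0$, and $G_t\ge1/2$ when $|f_t(x)-b|\le\delta/2$.

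For $k\le n$ we have $\mathbb E|f_{t+k}(x)-f_t(x)|\le Cn\sigma^d$. By Markov's inequality,

$$\operatorname{Av}\int w\,\mathbb I(v_{t+k}\ne v_t)\le \operatorname{Av}\int_{N_t(\varepsilon)}w+Cn\sigma^d/\varepsilon ,$$

which proves the second claim. ■

To rule out rough persistent errors, we need a mollifier that can be deconvolved. Fix an even, nonnegative Schwartz function $\psi$ with integral $1$ and compactly supported Fourier transform. For $h\in(0,1)$, let

$$\varphi(x)=(h\sigma)^{-d}\psi\big(x/(h\sigma)\big).$$

Since $\hat\kappa$ is smooth and positive, $\hat s=\hat\varphi/\hat\kappa$ defines an even Schwartz function with $s*\kappa=\varphi$. Scaling gives $\sup\hat\varphi^2/\hat\kappa\le C_h\sigma^{-d}$. By scaling and Plancherel's theorem, every finite kernel expansion $g$ satisfies

$$\|s\|_1\le C_h\sigma^{-d},\qquad\|\varphi\|_2^2\le C_h\sigma^{-d},\qquad\|s*g\|_2^2\le C_h\sigma^{-d}\|g\|^2. \tag{2}$$

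We also write $D(x,z)=|w_+(x)-w_+(z)|+|w_-(x)-w_-(z)|$.

The next lemma is the key step. However long the learner runs, its vote is nearly constant at scales well below $\sigma$.

**Lemma 3** *Let $\Omega(h,\sigma)=\operatorname{Av}\iint w(x)\varphi(x-z)\,\mathbb I(v_t(x)\ne v_t(z))\,dz\,dx$. Then*

$$\lim_{h\to0}\ \limsup_{\sigma\to0}\ \Omega(h,\sigma)=0.$$

**Proof** *Step 1: a cutoff.* Choose a compact set $K$ of continuity points of $q_\pm$ at which $w>0$, with $\int_{K^c}w\le h^2$. Each $x_0\in K$ has a radius $r$ such that $D(x_0,z)\le h^2w(x_0)/8$ on $B(x_0,2r)$. For $x\in B(x_0,r)$ and $|z-x|<r$, it follows that $w(x)\ge w(x_0)/2$ and $D(x,z)\le h^2w(x)/2$.

Let $O$ be a finite union of such balls $B(x_0,r)$ covering $K$. Then $\inf_Ow>0$, and for all small $\sigma$,

$$\int\varphi(x-z)D(x,z)\,dz\le h^2w(x)\qquad(x\in O). \tag{3}$$

Fix a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $K$ and $0$ outside $O$. Note that $\int\chi|f|\le C_hH(f)$.

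*Step 2: a potential measuring high frequencies.* Define

$$Q(f)=\int\chi f\cdot\big(s*(\chi f)\big),\qquad\Phi_t=\|f_t\|^2-Q(f_t).$$

With $\kappa_x=\kappa(x-\cdot)$, we have

$$s*(\chi\kappa_x)=\chi(x)\varphi(x-\cdot)+e_x,\qquad e_x=s*\big((\chi-\chi(x))\kappa_x\big).$$

Here $|e_x(z)|\le\bar e(z-x)$, where $\bar e=\operatorname{Lip}(\chi)\,|s|*(|\cdot|\,\kappa)$. By (2), $\|\bar e\|_1\le C_h\sigma$. Expanding both quadratic forms gives

$$\Phi_{t+1}-\Phi_t=2a_t\big[f_t-\chi\cdot\varphi*(\chi f_t)\big](x_t)-2a_t\int\chi f_te_{x_t}+a_t^2\big(1-Q(\kappa_{x_t})\big). \tag{4}$$

Since $\mu$ is bounded, the second term has conditional expectation at most $C_h\sigma H(f_t)$.

For the third term, use $\chi(z)\kappa_x(z)\ge\chi(x)-\operatorname{Lip}(\chi)|z-x|-|z-x|^2/2\sigma^2$. This gives $Q(\kappa_x)\ge\chi(x)^2-Ch^2-C_h\sigma$. So that term is at most $C|a_t|\mathbb I_{K^c}(x_t)+Ch^2+C_h\sigma$.

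The bracket in the first term, evaluated at $x$, equals

$$f_t(x)\big(1-\chi(x)(\varphi*\chi)(x)\big)+\chi(x)\int\varphi(x-z)\chi(z)\big(f_t(x)-f_t(z)\big)\,dz. \tag{5}$$

We have $a_tf_t(x_t)\le\theta|a_t|$ and $0\le1-\chi\cdot(\varphi*\chi)\le\mathbb I_{K^c}+C_h\sigma$. So the first part of (5) contributes at most $C|a_t|\mathbb I_{K^c}(x_t)+C_h\sigma$ to (4). After symmetrizing in $x$ and $z$, the conditional expectation of the second part's contribution is

$$\iint\chi(x)\chi(z)\varphi(x-z)\big(R_t(x)-R_t(z)\big)\big(f_t(x)-f_t(z)\big)\,dz\,dx. \tag{6}$$

Now $U^+$ is nonincreasing in the score and $U^-$ is nondecreasing. Hence the product of the two differences in (6) is at most

$$-w(x)\,\mathbb I(v_t(x)\ne v_t(z))\,|f_t(x)-f_t(z)|+D(x,z)\big(|f_t(x)|+|f_t(z)|\big).$$

By (3), the integral (6) is therefore at most $-J_t+2h^2H(f_t)$, where

$$J_t=\iint\chi(x)\chi(z)\varphi(x-z)\,w(x)\,\mathbb I(v_t(x)\ne v_t(z))\,|f_t(x)-f_t(z)|\,dz\,dx\ \ge 0.$$

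Collecting terms,

$$J_t\le\mathbb E_t[\Phi_t-\Phi_{t+1}]+C\,\mathbb E_t[|a_t|\mathbb I_{K^c}(x_t)]+(Ch^2+C_h\sigma)(1+H(f_t)). \tag{7}$$

*Step 3: summation.* By Lemma 1(a), for every $T$ there is $T'\in(T,2T]$ with $\mathbb EH(f_{T'})\le C$. Also $-\Phi_t\le Q(f_t)\le\|s\|_1\|f_t\|\int\chi|f_t|$. Thus $-\mathbb E\Phi_{T'}\le C_h\sigma^{-d}\sqrt T$. Sum (7) over $t<T'$ and use $\Phi_1=0$, $J_t\ge0$ and Lemma 1(a),(d). This gives

$$\operatorname{Av}[J_t]\le Ch^2+C_h\sigma.$$

If $v_t(x)\ne v_t(z)$ and $x\notin N_t(h)$, then $|f_t(x)-f_t(z)|\ge h$. Removing the cutoff costs at most $\int w\,(1-\chi\cdot(\varphi*\chi))\le h^2+C_h\sigma$. Therefore

$$\Omega(h,\sigma)\le \operatorname{Av}\int_{N_t(h)}w+Ch+C_h\sigma,$$

and Lemma 2 completes the proof. ■

Lemma 1(c) says that residuals cancel against a fixed test function over the whole stream. We can now show that they cancel in $L^1$ over windows of bounded length.

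**Lemma 4** *Let $\bar R_t=\frac1n\sum_{k=0}^{n-1}R_{t+k}$. If $\sigma\to0$ and $n\sigma^d\to\infty$, then $\operatorname{Av}\|\bar R_t\|_1\to0$.*

**Proof** We have

$$s*(f_{t+n}-f_t)=\sum_{k<n}a_{t+k}\,\varphi(x_{t+k}-\cdot)=n\,\varphi*\bar R_t+M_t,$$

where $M_t$ is a sum of $n$ martingale differences in $L^2$. Thus $\mathbb E\|M_t\|_2^2\le Cn\|\varphi\|_2^2$. By (2) and Lemma 1(b),

$$\operatorname{Av}\|\varphi*\bar R_t\|_2^2\le C_h/(n\sigma^d).$$

Next,

$$|R_t-\varphi*R_t|(x)\le C\int\varphi(x-z)\,\mathbb I(v_t(x)\ne v_t(z))\,dz+\int\varphi(x-z)D(x,z)\,dz.$$

The integral over $x$ of the last term tends to $0$ with $\sigma$, by continuity of translations in $L^1$.

For $\lambda>0$, the set $\{w\ge\lambda\}$ has volume at most $1/\lambda$. Apply the two estimates on this set, and Lemma 1(d) on its complement:

$$\operatorname{Av}\|\bar R_t\|_1\le\Big(\frac{C_h}{\lambda n\sigma^d}\Big)^{1/2}+\frac C\lambda\,\Omega(h,\sigma)+o(1)+2\int_{\{w<\lambda\}}w .$$

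Take the limit in the statement, then let $h\to0$, and then let $\lambda\to0$. ■

#### 3.3.2. Independence across kernels

**Lemma 5** *Let $R_t$ be the residual of a learner of width $\sigma$. Let $v_t^1,\dots,v_t^l$ be the votes of learners of widths at most $\sigma'$ on the same stream. Fix a bounded measurable $g$ and put $Y_t(x)=g(x,v_t^1(x),\dots,v_t^l(x))$. If $\sigma\to0$ and $\sigma'/\sigma\to0$, then*

$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathbb E\int R_tY_t\Big|\to0.$$

**Proof** Assume $|g|\le1$. Take $n=\lceil(\sigma\sigma')^{-d/2}\rceil$, so that $n\sigma^d\to\infty$ and $n\sigma'^d\to0$. Up to an error $O(n/T)$ in the average, we may replace $\int R_tY_t$ by $\frac1n\sum_{k<n}\int R_{t+k}Y_{t+k}$. The absolute value of the latter is at most

$$\|\bar R_t\|_1+\frac2n\sum_{k<n}\sum_{j\le l}\int|R_{t+k}|\,\mathbb I(v^j_{t+k}\ne v^j_t).$$

The average of the first term vanishes by Lemma 4. For the second, use $|R|\le|R|\,\mathbb I(w<\lambda)+Cw/\lambda$. By Lemmas 1(d) and 2, its average is at most $4l\int_{\{w<\lambda\}}w+o(1)$. Now let $\lambda\to0$. ■

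For fixed $m$, the *separated limit* means that $\sigma_1\to0$ and $\sigma_{i+1}/\sigma_i\to0$ for every $i<m$, at arbitrary rates. Define

$$L_m=\int \Big[w_+\Pr\big(\mathrm{Bin}(m,\pi)\le m/2\big)+w_-\Pr\big(\mathrm{Bin}(m,\pi)>m/2\big)\Big].$$

For $\rho=1$ and odd $m$, this is the classical limiting error of the $m$-nearest-neighbour rule. For general $\rho$, it is the limiting cost of that rule when positives are oversampled by the factor $\rho$.

**Theorem 1** *Let $\theta=0$. Given an example $(x,y)$, let $V_1,\dots,V_m$ be independent signs with $\Pr(V_i=+1)=\pi(x)$. In the separated limit, every bounded measurable $G$ satisfies*

$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathbb E\,G\big(x_t,y_t,v_t^1(x_t),\dots,v_t^m(x_t)\big)-\mathbb E\,G(x,y,V_1,\dots,V_m)\Big|\to0 .$$

*In particular, $L(\Sigma)\to L_m$.*

**Proof** For $\theta=0$ we have $R_t^i=(w_++w_-)\big(\pi-\mathbb I(v_t^i=+1)\big)$. Replace the votes by the $V_i$ one at a time, starting with the widest kernel. The $i$-th replacement changes the expectation in round $t$ by

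$$\mathbb E\int R_t^i\,\frac{\mu}{w_++w_-}\,\Delta_i\big(x,v_t^{i+1}(x),\dots,v_t^m(x)\big)\,dx.$$

Here $\Delta_i$ is the value of $G$ with $i$-th vote $+1$ minus its value with $i$-th vote $-1$, averaged over $y,V_1,\dots,V_{i-1}$ given $x$. The factor multiplying $R_t^i$ is bounded and involves only narrower learners. So the time average vanishes, by Lemma 5 for $i<m$ and by Lemma 1(c) for $i=m$. Taking $G$ to be the cost of the majority vote gives the last claim. ■

We now allow any margin, which includes the base learners of CSOMKC.

**Theorem 2** *For every $\theta\ge0$, in the separated limit,*

$$\limsup L(\Sigma)\le L^*+\sqrt{8AL^*/m}.$$

**Proof** Let $S_t=\frac1m\sum_iR_t^i=w_+\bar U^+-w_-\bar U^-$, where $\bar U^\pm$ are averages over the pool. Suppose that $w_+>w_-$ at $x$ and the prediction there is $-1$. Then $\bar U^+\ge\bar U^-$, so $\bar U^+\ge1/2$ and $S_t\ge(w_+-w_-)/2$. The opposite case is symmetric. A wrong decision at $x$ adds $|w_+-w_-|$ to the cost density, so $L(\Sigma)-L^*\le2\operatorname{Av}\|S_t\|_1$.

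By the Cauchy–Schwarz inequality, every pool therefore satisfies

$$L(\Sigma)-L^*\le2\Big(\frac1{m^2}\sum_{i,j}\Gamma_{ij}\Big)^{1/2},\qquad\Gamma_{ij}=\limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathbb E\int\frac{R_t^iR_t^j}{\mu}\Big|. \tag{8}$$

Lemma 1(d) gives $\Gamma_{ij}\le2AL^*$ for all $i,j$. Since $R_t^j/\mu$ is a fixed bounded function of $x$ and $v_t^j(x)$, Lemma 5 gives

$$\Gamma_{ij}\to0\quad\text{as }\sigma_i\to0\text{ and }\sigma_j/\sigma_i\to0. \tag{9}$$

Only the $m$ diagonal terms of (8) survive. ■

#### 3.3.3. Which pools reach the Bayes cost

For the converse, we show that a local run of misleading labels fools nearly all learners of comparable width at once.

Let $p_0=1/(1+\rho)$ and $p_1=(1+p_0)/2$. For $p\in(p_0,p_1]$, let $\mathcal P_p$ be the source with $x$ uniform on $I=[0,1]^d$ and, independently, $\Pr(y=+1)=p$. On $I$ we have $w_+>w_-\ge1-p_1$, so the Bayes prediction is $+1$.

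**Lemma 6** *For every $\Lambda\ge1$ there are $c_\Lambda,\sigma_\Lambda>0$, independent of $p$, with the following property. Under $\mathcal P_p$, take any finite nonempty group of learners with widths in $[\sigma,\Lambda\sigma]$, where $\sigma\le\sigma_\Lambda$. Then*

$$\operatorname{Av}\big[\operatorname{vol}\{z\in I:\text{at least }90\%\text{ of the group has }v_t(z)=-1\}\big]\ge c_\Lambda.$$

**Proof** We will choose a large integer $b$ and then a large $r=r(b,\Lambda)$. Let $n=\lceil b^2\sigma^{-d}\rceil$. For $x_0\in[1/4,3/4]^d$, put $B=B(x_0,\sigma)$ and $B'=B(x_0,r\sigma)$. For small $\sigma$, the ball $B'$ lies in $I$ and has volume at most $1/2$.

Condition on the event that no positive example falls in $B'$ during rounds $t,\dots,t+n-1$, and write $\mathbb E'$ for the conditional expectation. This event has probability at least some $\gamma=\gamma(b,r)>0$. Conditioning leaves the law of $f_t$ unchanged. The $n$ examples remain i.i.d., with the density of each permitted outcome multiplied by a factor in $[1,2]$.

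Fix one learner. The total upward movement of its score at any point of $B$ during these rounds is at most

$$Z=\rho\sum_{k<n}\mathbb I(x_{t+k}\notin B')\exp\Big(-\frac{(|x_{t+k}-x_0|-\sigma)^2}{2\Lambda^2\sigma^2}\Big).$$

Choose $r$ large enough that $\mathbb E'Z\le1$.

Let $\nu_k$ count the learner's updates at points of $B$ in the first $k$ of these rounds. Each lowers the score on all of $B$ by at least $e^{-2}$. So $f_{t+k}\le f_t+Z-e^{-2}\nu_k$ on $B$. Let $u_k$ be the fraction of $B$ where $U^-_{t+k}=1$, and let $F$ be the mean of $|f_t|$ over $B$. Then

$$u_k\nu_k\le e^2(F+Z+\theta).$$

Also, $\nu_k$ increases in the next round with conditional probability at least $(1-p)\operatorname{vol}(B)\,u_k$. Hence $\mathbb E'\sum_{k<n}u_k\mathbb I(\nu_k<b)\le Cb\sigma^{-d}$. Splitting according to whether $\nu_k<b$ gives

$$\frac1n\sum_{k<n}\mathbb E'u_k\le\frac{C(1+\mathbb EF)}{b}.$$

Now draw $t\le T$, $x_0$, $k<n$ and $z\in B$ uniformly. The mean of $F$ over $x_0$ is at most $CH(f_t)$. By Lemma 1(a), the group average of $U^-_{t+k}(z)$ has conditional mean at most $C/b$. Choose $b$ so that this is at most $1/20$.

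By Markov's inequality, at least $90\%$ of the group votes $-1$ at $(t+k,z)$ with conditional probability at least $1/2$. Without conditioning, the probability is at least $\gamma/2$. The density of $z$ is at most $2^d$, and $t+k$ is within $O(n/T)$ of uniform on $\{1,\dots,T\}$ in total variation. So we may take $c_\Lambda=2^{-d-1}\gamma$. ■

**Theorem 3** *Fix $\rho>0$ and $\theta\ge0$. Let $\Sigma_1,\Sigma_2,\dots$ be finite pools, and let $\sigma,\sigma'$ be independent uniform draws from $\Sigma_N$. Suppose that $\sigma\to0$ in probability as $N\to\infty$. Then the following are equivalent:*

*(i) $L(\Sigma_N)\to L^*$ for every regular source.*

*(ii) $|\log(\sigma/\sigma')|\to\infty$ in probability.*

**Proof** If (ii) holds, then (9) and the bound $\Gamma_{ij}\le2AL^*$ show that the mean of the $\Gamma_{ij}$ tends to zero. Then (8) gives (i).

Suppose that (ii) fails. Along a subsequence, a fixed positive fraction of $\Sigma_N$ lies within a fixed factor of some $\tau_N$, and necessarily $\tau_N\to0$. By Helly's selection theorem, we may assume that the law of $\log(\sigma/\tau_N)$ converges vaguely to a measure of total mass $\delta>0$.

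Choose $\Lambda_N\to\infty$ so slowly that the fractions of widths within factors $\Lambda_N$ and $\Lambda_N^2$ of $\tau_N$ both tend to $\delta$. Call a learner *near* if its width is within a factor $\Lambda_N$ of $\tau_N$. There is a fixed $\Lambda$ such that, for large $N$, at least $90\%$ of the near learners have widths within a factor $\Lambda$ of $\tau_N$. Call these the *core*.

Use the source $\mathcal P_p$. Write $S_t=S_t'+S_t''$, where $S_t'$ collects the terms of the near learners. Among pairs consisting of one near and one other learner, those whose widths are within a factor $\Lambda_N$ of each other form a vanishing fraction of all pairs. By (9), the cross term is negligible, so

$$\operatorname{Av}\int S_t^2\ge\operatorname{Av}\int(S_t')^2-o(1).$$

Apply Lemma 6 to the core. On the set it provides, at least $81\%$ of the near learners have residual $w_+\ge w_-$, and the others have residual at least $-w_-$. Hence $S_t'\ge\delta w_-/2$ there for large $N$. It follows that

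$$\liminf_N\operatorname{Av}\int S_t^2\ge\beta,\qquad\beta=c_{\Lambda^2}\,\delta^2(1-p_1)^2/4,$$

and $\beta$ does not depend on $p$.

We have $|S_t|\le A$, and the time average of $\mathbb E\int S_t$ tends to zero by Lemma 1(c). Thus $\liminf_N\operatorname{Av}\int(S_t)_+\ge\beta/(2A)$.

Wherever $\sum_iv_t^i\ge0$, we have $S_t\le w_+-w_-$. Choose $p$ so that $0<w_+-w_-\le\beta/(4A)$. Then

$$\liminf_N\ \operatorname{Av}\Big[\operatorname{vol}\Big\{z\in I:\sum_iv_t^i(z)<0\Big\}\Big]\ge\frac{\beta}{4A^2}.$$

Each such point carries excess cost density $w_+-w_->0$, so (i) fails. ■

**Corollary 1** *Fix any cost ratio, margin and constant step size. For every regular source,*

$$L(2^{-1},\dots,2^{-m})\to L^*\qquad(m\to\infty).$$

*In contrast, there are a regular source and $\varepsilon>0$ such that every single learner of width at most $1$, predicting $+1$ exactly when its score is positive, has long-run cost at least $L^*+\varepsilon$.*

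**Proof** The dyadic pools satisfy the hypothesis and condition (ii) of Theorem 3. For the second claim, apply Lemma 6 to one learner with $\Lambda=1$ and $p=p_1$. Every sufficiently small width has excess cost at least $(w_+-w_-)c_1$. Dilating the instances and the width together leaves the predictions unchanged, so enlarging the cube covers all widths up to $1$. ■

**Time Complexity:** Voting adds $O(m)$ operations per round to the base learners. It needs no validation data, stored past predictors or step-size schedule.

## 4. Evaluation and Discussion

We report no experiments. Table 1 evaluates the formula of Theorem 1 for $\rho=1$, when a deterministic label is flipped with a constant probability.

Table 1: Long-run error of $m$ voting Perceptrons in the separated limit

| Flip probability ($=L^*$) | $m=1$ | $m=3$ | $m=5$ |
|---|---|---|---|
| 0.1 | 0.180 | 0.122 | 0.107 |
| 0.2 | 0.320 | 0.262 | 0.235 |
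| 0.3 | 0.420 | 0.386 | 0.365 |

**Selection vs combination:** By Lemma 1(c), the column $m=1$ is exact for every width. No choice of a single Gaussian Perceptron improves on it, so the entire gain comes from combining kernels.

**Choice of pool:** The number of kernels alone does not decide consistency. For the pools $(1,1/2,\dots,1/m)$, the variable $\log(\sigma/\sigma')$ is tight. By Theorem 3, their cost fails to approach $L^*$ on some regular source, even though the ratio of their extreme widths diverges.

**Scope:** The results concern i.i.d. streams, learners without a support-vector budget, and uniform weights on thresholded scores. We let the stream length tend to infinity first and give no finite-time rate. We do not determine the long-run cost of the EG and OGD combinations of raw scores.

## 5. Conclusion

Gaussian kernels of different widths give online learners memories of different lengths, and this decorrelates their votes. For Perceptrons, $m$ well-separated kernels are worth exactly $m$ nearest neighbours. For every margin, step size and cost ratio, pools of small widths approach the Bayes cost on all regular sources precisely when no bounded range of scales keeps a positive fraction of the pool.
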